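\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\operatorname{Av}\!\left[#1\right]}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}

\title{A sharp entanglement threshold for interactive shadows of pure states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
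Alice has a pure state $\rho$ on $N$ qubits and Bob has an observable $O$ with $\|O\|\le1$. They want the sign of $\Tr(O\rho)$, promised that $|\Tr(O\rho)|\ge 1/2$. A classical shadow of $O(2^{N/2})$ bits suffices, and so does teleportation with $N$ ebits and $2N$ bits. We show that there is essentially nothing in between. With at most $N-3\log_2N-O(1)$ ebits, every bounded-error protocol exchanges $\Omega(2^{N/2}/N^{5/2})$ bits, even if Alice knows the state and any number of rounds is allowed.

More generally, if $\Tr(O^2)\le B$ and the accuracy satisfies $B^{-1/2}\le\epsilon\le0.9$, then $c$ bits and $q$ ebits must satisfy $c+2^{q/2}=\Omega(\sqrt B\epsilon^{-1}(q+1)^{-5/2})$. In this range, the joint measurement of Grier, Pashayan, and Schaeffer remains sample-optimal up to logarithmic factors when the shadow may contain $\log_2B-3\log_2\log_2B-O(1)$ qubits. Finally, for estimating arbitrary bounded observables to accuracy $\epsilon\le1/4$ with $\epsilon=2^{-o(N)}$, we show that $o(N/\epsilon)$ ebits leave a cost of $2^{N/2-o(N)}$ bits, whereas $O(N/\epsilon)$ ebits and bits suffice.
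\end{abstract}

\section{Introduction}

If a quantum state is in one place and a question about it is in another, what has to travel between the two? There are two standard answers. One can send the state, which takes few qubits. Or one can send a \emph{classical shadow} \cite{HKP}, which takes no qubits but may take exponentially many bits.

The second option is well understood. Grier, Pashayan, and Schaeffer \cite{GPS} showed that a joint measurement of $O(\sqrt B\epsilon^{-1}+\epsilon^{-2})$ copies of a pure state predicts any bounded observable with $\Tr(O^2)\le B$ to accuracy $\epsilon$. They proved a nearly matching lower bound from one-way communication complexity, building on \cite{GKKRW,GS}. Their argument identifies the obstacle as compression: even a sender who knows the state cannot describe it much more briefly. Svetlichnyy \cite{Svet} gives lower bounds for mixed states. Classical interaction does not remove the obstacle. For the closely related vector-in-subspace problem in dimension $d$, Raz gave a protocol with $O(\sqrt d)$ bits \cite{Raz}, Klartag and Regev proved a two-way lower bound of $\Omega(d^{1/3})$ \cite{KR}, and Wang recently proved $\Omega(\sqrt d)$ \cite{Wang}.

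These results say little about mixing the two options. Suppose that the state has $N$ qubits and the parties can transmit $q<N$ qubits. It is natural to expect a gradual tradeoff, in which each qubit saves a constant factor in the classical cost. Such a tradeoff does occur for the sample complexity of distributed inner product estimation \cite{AS}.

Existing lower bound methods leave room for one here. They remove the entanglement and pay a factor exponential in $q$, for instance by writing $q$ ebits as a signed combination of separable states of total weight $2^{q+1}-1$ \cite{VT}. A constant number of classical bits already gives advantage of order $2^{-N/2}$ in our problem, so this reduction says nothing about a single instance once $q\ge N/2$. Arunachalam and Girish \cite{AG} offset an exponential loss by taking the parity of many instances. They obtain a partial function of $\tilde O(kn)$ bits which is easy with $\tilde O(k^5\log^3n)$ ebits and hard for two-way protocols with $O(k)$ ebits.

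We show that there is no gradual tradeoff. Until $q$ is within an additive $O(\log N)$ of $N$, quantum communication saves at most a factor polynomial in $N$.

\subsection{The interactive shadows task}

For $2\le B\le d$, let $\mathrm{Obs}(B)$ be the set of Hermitian $d\times d$ matrices with $\|O\|\le1$ and $\Tr(O^2)\le B$.

\begin{defn}[Estimation and sign tasks]
Alice's input is a pure state $\rho$ on $\C^d$ and Bob's is $O\in\mathrm{Obs}(B)$. In the \emph{estimation task}, Bob must output a number at distance less than $\epsilon$ from $\Tr(O\rho)$. In the \emph{sign task}, he is promised that $|\Tr(O\rho)|\ge\epsilon$ and must output its sign. He must succeed with probability at least $2/3$ on every valid input.
\end{defn}

A protocol for the first task also solves the second. We consider two forms of access to the state.

\begin{defn}[Protocols]
In a \emph{$(c,q)$-protocol}, Alice has a full classical description of $\rho$. The parties share unlimited randomness and an input-independent state of Schmidt rank at most $2^q$. They apply arbitrary local quantum operations and exchange at most $c$ bits, in any number of rounds.

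An \emph{$(s,b,q)$-protocol} is the same, except that Alice has only $\rho^{\otimes s}$, her classical messages may have any finite total length, and Bob sends at most $b$ bits.
\end{defn}

Operations are assumed to depend measurably on the inputs. Quantum messages in either direction are included, since teleporting a qubit costs one ebit and two bits. An $(s,0,0)$-protocol is a classical shadows protocol. An $(s,0,q)$-protocol may keep $q$ qubits as part of the shadow. When $b>0$, the measurement may also be guided by hints about the observable.

\subsection{Summary of results}

Our main result bounds bits and entanglement together.

\begin{theorem}\label{thm:main}
Let $B^{-1/2}\le\epsilon\le0.9$. Every $(c,q)$-protocol for the sign task satisfies
\[
(q+1)^{5/2}\,c+(q+1)^{3/2}\,2^{q/2}=\Omega\big(\sqrt B/\epsilon\big).
\]
\end{theorem}

In this range, one classical message of $O(\sqrt B/\epsilon)$ bits suffices (Appendix~\ref{app:upper}). Comparing with teleportation locates the threshold.

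\begin{cor}\label{cor:threshold}
Let $d=B=2^N$ and $\epsilon=1/2$. The sign task has an $(O(2^{N/2}),0)$-protocol and a $(2N,N)$-protocol. There is a constant $C$ such that every $(c,q)$-protocol with $q\le N-3\log_2N-C$ has $c=\Omega(2^{N/2}/N^{5/2})$.
\end{cor}

The corollary also holds for the partial Boolean function obtained by restricting the inputs to fine finite nets: round the inputs and apply Theorem~\ref{thm:main} with $\epsilon=0.6$. Thus removing $O(\log N)$ out of $N$ ebits can increase two-way communication exponentially.

Next we return to sample complexity.

\begin{theorem}\label{thm:samples}
Let $B^{-1/2}\le\epsilon\le0.9$. Every $(s,b,q)$-protocol for the sign task satisfies
\[
(q+1)^{5/2}\,(s\log B+b)+(q+1)^{3/2}\,2^{q/2}=\Omega\big(\sqrt B/\epsilon\big).
\]
\end{theorem}

To improve on the measurement of \cite{GPS} by more than logarithmic factors, a protocol therefore needs $\log_2B-3\log_2\log_2B-O(1)$ ebits or $\tilde\Omega(\sqrt B/\epsilon)$ bits of hints. For accurate estimation, even more entanglement is needed.

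\begin{theorem}\label{thm:accuracy}
Let $0<\epsilon\le1/4$. Every $(c,q)$-protocol for the estimation task satisfies
\[
c+\epsilon^{-1}=\Omega\big(\epsilon^2\sqrt B\;2^{-16\epsilon q}\big).
\]
\end{theorem}

When $d=B=2^N$ and $\epsilon=2^{-o(N)}$, this gives $c\ge2^{N/2-o(N)}$ for $q=o(N/\epsilon)$. Amplitude estimation achieves $c,q=O(N/\epsilon)$.

The proofs use several earlier ideas. Splitting a party's conditional distribution into well-concentrated pieces appears in the work of Girish, Sinha, Tal, and Wu \cite{GSTW}. Combining such a splitting with moments summed over a complete partition is the strategy of Wang \cite{Wang} for classical protocols. Our interpolation is the Gaussian rotation of Maurey and Pisier \cite{Pisier}, and Theorem~\ref{thm:accuracy} uses parities as in \cite{AG}. The use of polynomials and signed densities is in the spirit of \cite{Razborov,LRS}. The main new ingredient is the matrix positivity statement in Proposition~\ref{prop:local}(c), which makes the cost of entanglement additive.

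\section{Preliminaries}

The letter $C$ denotes an absolute constant which may change between occurrences, and logarithms are natural unless marked. We write $|\cdot|$ for the Euclidean norm of a vector, matrix, or tensor, and $\|\cdot\|$ for the operator norm. The standard Gaussian measure is $\gamma$. A \emph{Gaussian matrix} has independent real standard Gaussian entries. We write $t_-=\max(-t,0)$.

\begin{fact}[\cite{Janson,Ledoux}]\label{fact:gauss}
(Hypercontractivity.) A polynomial $P$ of degree at most $k$, with values in a Hilbert space, satisfies $\|P\|_{L^p(\gamma)}\le(p-1)^{k/2}\|P\|_{L^2(\gamma)}$ for $p\ge2$.

(Isoperimetry.) If $\gamma(\mathcal T)\ge1/2$, then a Gaussian point is at distance more than $t$ from $\mathcal T$ with probability at most $e^{-t^2/2}$.
\end{fact}

The \emph{Wick ordering} of a polynomial is $\wick P(x)=\E\,P(x+ix')$, where $x'\sim\gamma$. It replaces each power of a coordinate by the Hermite polynomial of the same degree. We apply it to formal power series in a parameter $\eta$ one coefficient at a time. The following properties are standard \cite{Janson}.

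\begin{fact}\label{fact:wick}\leavevmode
\begin{enumerate}
\item[(W1)] $\E_\gamma\wick P=P(0)$. Wick ordering commutes with translations and is multiplicative over disjoint sets of variables.
\item[(W2)] If the standard Gaussian vectors $x,z$ are jointly Gaussian with $\E[z\mid x]=\mathcal Lx$, then $\E[\wick P(z)\mid x]=\wick{P\circ\mathcal L}(x)$.
\item[(W3)] For a tensor $T$ of order $k$, $\|\ip T{\wick{x^{\otimes k}}}\|_{L^2(\gamma)}\le\sqrt{k!}\,|T|$.
\item[(W4)] For symmetric $V$, the series $\wick{\exp(\eta\ip ux+\eta x^TVx)}$ is the Taylor series of the density of $\mathcal N(\eta u,\Sigma)$ with respect to $\gamma$, where $\Sigma=I+2\eta V$. This density is
\begin{equation}\label{eq:density}
\exp\Big(\eta x^TV\Sigma^{-1}x+\eta u^T\Sigma^{-1}x-\tfrac12\eta^2u^T\Sigma^{-1}u-\tfrac12\log\det\Sigma\Big).
\end{equation}
\end{enumerate}
\end{fact}

On the complex disc $|\eta|\,\|V\|<1/20$, formula \eqref{eq:density} is holomorphic with values in $L^4(\gamma)$, also after fixing some coordinates of $x$. Its Taylor series therefore converges absolutely in $L^4(\gamma)$ on that disc.

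We need only the following property of protocols.

\begin{defn}
A \emph{$(c,D)$-decomposition} consists of a state $\sigma$ on $\C^D\otimes\C^D$, finitely many weights $\lambda_\omega\ge0$ with $\sum_\omega\lambda_\omega\le e^c$, and matrix-valued functions $0\preceq\sA_\omega(x),\sB_\omega(y)\preceq I$ of the two inputs, such that
\[
\sum_\omega\lambda_\omega\,\sA_\omega(x)\otimes\sB_\omega(y)=I\qquad\text{for all }x,y.
\]
Its outcome probabilities are $p_\omega(x,y)=\lambda_\omega\Tr[\sigma(\sA_\omega(x)\otimes\sB_\omega(y))]$.
\end{defn}

\begin{lemma}\label{lem:protocol}
Fix the shared randomness of a protocol with a one-bit output, and include the output in the transcript. The transcript probabilities of a $(c,q)$-protocol are those of a $(c+1,2^q)$-decomposition. For an $(s,b,q)$-protocol on states in a fixed $n$-dimensional subspace, they are those of an $(s\log n+b+q+1,2^q)$-decomposition.
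\end{lemma}

\begin{proof}
Let $\sA_\omega$ be the POVM element, on Alice's share of $\sigma$, for sending her part of the transcript $\omega$ when she receives Bob's part. Define $\sB_\omega$ in the same way. The products sum to $I$ because the protocol can be run on any shared state. Taking $\lambda_\omega=1$ proves the first claim.

In the second case, Alice's POVM element $\mathsf M_\omega$ acts on $(\C^n)^{\otimes s}\otimes\C^{2^q}$ and does not depend on $\rho=|\psi\rangle\langle\psi|$. For any fixed string of Bob's bits, the elements consistent with that string sum to $I$. Hence $\lambda_\omega=\Tr\mathsf M_\omega$ satisfies $\sum_\omega\lambda_\omega\le2^{b+1}n^s2^q$. Discard zero weights and take $\sA_\omega=\langle\psi^{\otimes s}|\mathsf M_\omega|\psi^{\otimes s}\rangle/\lambda_\omega$.
\end{proof}

\section{Interactive Lower Bounds}\label{sec:lower}

In this section we derive our results from one inequality in Gaussian space. Let $g\in\R^n$ and $Y\in\R^{n\times n}$ be independent and Gaussian, and put $Z=g^TYg$. Define
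\[
M_k(c,D)=\sup\ \frac1{k!}\sum_\omega\Big|\E\big[p_\omega(g,Y)\,\wick{Z^k}\big]\Big|.
\]
The Wick ordering is in both $g$ and $Y$, and the supremum is over all $n$ and all $(c,D)$-decompositions.

\begin{theorem}\label{thm:moments}
Let $r=1+\log_2D$. For all $k\ge1$,
\[
M_1(c,D)\le C\big(r^{5/2}c+r^{3/2}\sqrt D\big),\qquad
M_k(c,D)\le D^2\big(C(c+k)k^{3/2}\big)^k.
\]
\end{theorem}

We prove this in Section~\ref{sec:moments}. To apply it, we connect inputs with opposite answers by a path. After suitable conditioning, the parties' inputs are independent at every point of the path, and the derivative along it is controlled by $M_1$.

\subsection{Hard instances}

For $W\in\R^{n\times n}$, let
\[
O(W)=\tanh\Big(\kappa\,\frac{W+W^T}{\sqrt{2n}}\Big),
\]
and let $\alpha=\E\Tr(O(W)^2)/n$ for Gaussian $W$. By Wigner's semicircle law \cite{AGZ}, we can fix absolute constants $\kappa,n_0$ such that $0.99\le\alpha\le1$ for $n\ge n_0$. In an eigenbasis, the derivative of a matrix function multiplies entries by divided differences \cite[Section V.3]{Bhatia}. Therefore
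\begin{equation}\label{eq:lip}
|\mathrm dO(W)[Y]|\le\kappa\sqrt{2/n}\,|Y|.
\end{equation}

Suppose that $n\ge n_0$, $kn\le B$, and $0<\tau\le0.95$. For $z\in\{\pm1\}^k$, define an input distribution $\mathcal D_z$ on the first $kn$ coordinates of $\C^d$. Draw independent Gaussian matrices $W_1,\dots,W_k$, and then independent vectors
\[
v_i\sim\mathcal N\big(0,\ I+\tau z_iO(W_i)\big).
\]
Alice's state is the normalization of $v=\bigoplus_iv_i$. Bob's observable is $O=\bigoplus_iO(W_i)\in\mathrm{Obs}(B)$.

\begin{lemma}\label{lem:gap}
For a suitable $n_0$ and an absolute constant $C_1$, with probability at least $0.95$ under $\mathcal D_z$,
\[
\Big|\Tr(O\rho)-\frac{\tau\alpha}k\sum_iz_i\Big|\le\frac{C_1}{\sqrt{kn}}.
\]
\end{lemma}

\begin{proof}
Write $O_i=O(W_i)$. Given these matrices, $v^TOv$ has mean $\sum_i(\Tr O_i+\tau z_i\Tr O_i^2)$, and $|v|^2$ has mean $kn+\tau\sum_iz_i\Tr O_i$. Both have conditional variance at most $8kn$. The variables $\Tr O_i$ and $\Tr O_i^2$ have means $0$ and $\alpha n$. By \eqref{eq:lip} they are $O(1)$-Lipschitz in $W_i$, so their variances are $O(1)$. Apply Chebyshev's inequality to the numerator and denominator of $v^TOv/|v|^2$.
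\end{proof}

\subsection{Analysis}

\begin{lemma}\label{lem:rotation}
Suppose that a protocol with output $\pm1$ gives a $(c,D)$-decomposition on these inputs for each value of its shared randomness. If $\Phi_z$ is its expected output under $\mathcal D_z$, then
\[
\Big|\sum_{z}z_1\cdots z_k\,\Phi_z\Big|\le\Big(\frac{C\tau}{\sqrt n}\Big)^kM_k(c,D).
\]
\end{lemma}

\begin{proof}
Fix the shared randomness. Take further independent Gaussian matrices $W_i'$, and for $\theta\in[0,\pi]^k$ put
\[
\widetilde W_i=W_i\cos\theta_i+W_i'\sin\theta_i,\qquad
Y_i=-W_i\sin\theta_i+W_i'\cos\theta_i.
\]
Leave Bob's input unchanged, but draw $v_i$ with covariance $\Sigma_i=I+\tau O(\widetilde W_i)\succeq I/20$. Let $F$ be the expected output given the inputs, and let $\Phi(\theta)=\E F$. Since $O(-W)=-O(W)$, the sum in the lemma is, up to sign, the integral of $\partial_1\cdots\partial_k\Phi$ over $[0,\pi]^k$.

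Let $g_i=\Sigma_i^{-1/2}v_i$. Differentiating the Gaussian densities gives
\[
\partial_1\cdots\partial_k\Phi=\E\Big[F\prod_{i}\frac\tau2\Big\langle g_ig_i^T-I,\ \Sigma_i^{-1/2}\,\mathrm dO(\widetilde W_i)[Y_i]\,\Sigma_i^{-1/2}\Big\rangle\Big].
\]
Condition on all the $\widetilde W_i$. Then $g=\bigoplus_ig_i$ and $Y=(Y_i)_i$ are independent standard Gaussians. Alice's input is a function of $g$, and Bob's is a function of $Y$. By \eqref{eq:lip} and (W1), the product equals $(C\tau/\sqrt n)^k\,\wick{Z_1\cdots Z_k}$, where $Z_i=g_i^T(\mathcal L_iY_i)g_i$ for linear contractions $\mathcal L_i$.

For uniformly random signs $e_1,\dots,e_k$,
\[
Z_1\cdots Z_k=\frac1{k!}\E_e\Big[e_1\cdots e_k\,\big(g^T(\mathcal L_eY)g\big)^k\Big],
\qquad\mathcal L_eY=\bigoplus_ie_i\mathcal L_iY_i.
\]
Fix $e$. Since $\mathcal L_e$ is a contraction, there is a Gaussian $kn\times kn$ matrix $\widehat Y$, jointly Gaussian with $Y$, such that $\E[\widehat Y\mid Y]=\mathcal L_eY$. We take this pair independent of $g$. By (W2),
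\[
\E\big[F\,\wick{(g^T(\mathcal L_eY)g)^k}\big]=\E\big[F\,\wick{(g^T\widehat Yg)^k}\big].
\]
Replacing $\sB_\omega$ by $\E[\sB_\omega\mid\widehat Y]$ gives a $(c,D)$-decomposition on $(g,\widehat Y)$. The right side is therefore at most $k!\,M_k(c,D)$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:samples}]
Since $\sqrt B/\epsilon\le B$, we may assume that $B$ exceeds any fixed constant. Take $k=1$, $n=\lfloor B\rfloor$, and $\tau=(\epsilon+C_1/\sqrt n)/0.99$. Then $\tau\le0.95$ and $\tau=O(\epsilon)$. By Lemma~\ref{lem:gap}, the protocol outputs $z$ with probability at least $0.95\cdot\frac23>\frac58$. Thus $\Phi_{+}-\Phi_{-}\ge1/2$, and Lemma~\ref{lem:rotation} gives $M_1=\Omega(\sqrt B/\epsilon)$. Now apply Lemma~\ref{lem:protocol} and Theorem~\ref{thm:moments}, using $(q+1)^2=O(2^{q/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
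Take $k=\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$, $n=\lfloor B/k\rfloor$, and $\tau=1/2$. The claim is trivial if $B=O(k^2)$, so assume that $n\ge n_0$ and $C_1/\sqrt{kn}\le1/(5k)$.

The possible centers in Lemma~\ref{lem:gap} are at least $0.99/k$ apart. With probability greater than $5/8$, Bob's estimate is within $0.45/k$ of the correct center. He then knows $\sum_iz_i$, and hence $z_1\cdots z_k$. Let him output this product. Lemma~\ref{lem:rotation} and Theorem~\ref{thm:moments} give
\[
\frac{2^k}4\le4^q\Big(\frac{C(c+k)k^{3/2}}{\sqrt n}\Big)^k.
\]
Taking $k$-th roots gives $c+k=\Omega(k^{-2}\sqrt B\,4^{-q/k})$, as required.
\end{proof}

\section{Moment Bounds}\label{sec:moments}

It remains to prove Theorem~\ref{thm:moments}. Consider the polynomials
\begin{equation}\label{eq:P}
P_\omega(\eta)=\sum_{k=0}^K\frac{\eta^k}{k!}\,\E\big[p_\omega(g,Y)\,\wick{Z^k}\big].
\end{equation}
By (W1), they sum to $1$ for every $\eta$. We will show that for $K=O(r)$ they are almost nonnegative on an interval of length about $1/(c+\sqrt D)$. Bernstein's inequality then bounds their derivatives at zero.

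The proof has three steps. We split Alice's side of each outcome into regular pieces. We prove positivity for one piece, for all but an exponentially small fraction of Bob's inputs. Finally, we sum over the pieces.

\subsection{Regular measures}

\begin{defn}
Let $g\sim\mu$ have mean $m$ and covariance $I+\Delta$, and put $x=g-m$. We call $\mu$ \emph{$\ell$-regular} if the following hold, where $C_0$ is a sufficiently large absolute constant.
\begin{enumerate}
\item[(R1)] $|m|^2\le6\ell$, and $x$ has a density $f$ with respect to $\gamma$ with $\|f\|_{L^2(\gamma)}\le e^{6\ell}$.
\item[(R2)] $\|\Delta\|\le C_0$ and $|\Delta|^2\le C_0\ell$.
\item[(R3)] $\E\,e^{Q-\E Q}\le C_0$ for every real $Q=\ip ux+x^TVx$ with $|u|+|V|\le1/C_0$.
\end{enumerate}
\end{defn}

\begin{lemma}\label{lem:regular}
Let $\ell\ge1$. Every measurable $a:\R^n\to[0,1]$ is a finite sum $a_0+a_1+\dots+a_J$ of nonnegative functions such that $\E_\gamma a_0\le e^{-\ell}$ and, for $j\ge1$, the probability measure proportional to $a_j\gamma$ is $\ell$-regular.
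\end{lemma}

\begin{proof}
It suffices to show that if $\E_\gamma a\ge e^{-\ell}$, then some $0\le a'\le a$ of mass at least $e^{-3\ell}$ gives a regular measure. We can then subtract it and repeat.

For $0\le a'\le a$ of mass $w=\E_\gamma a'>0$, let $\mu=a'\gamma/w$. Let $m$ be its mean, and let $\Gamma$ be the Gaussian measure with the same mean and covariance. Define
\[
\Psi(a')=\KL(\Gamma\|\gamma)+\tfrac12|m|^2-3\log(1/w).
\]
Since $\log(\mathrm d\Gamma/\mathrm d\gamma)$ is quadratic, $\KL(\mu\|\gamma)=\KL(\mu\|\Gamma)+\KL(\Gamma\|\gamma)$. Hence
\begin{equation}\label{eq:KL}
\tfrac12|m|^2\le\KL(\Gamma\|\gamma)\le\KL(\mu\|\gamma)\le\log(1/w).
\end{equation}
It follows that $\Psi(a')\le-\log(1/w)$, while $\Psi(a)\ge-3\ell$. The functions $a'$ with $w\ge e^{-3\ell}$ form a weakly compact subset of $L^2(\gamma)$. On this set, $\Psi$ is a continuous function of the moments of order at most two, because the covariance is always nonsingular. So $\Psi$ has a global maximizer $a'$, and its mass is at least $e^{-3\ell}$.

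Property (R1) follows from \eqref{eq:KL} and $f(x)\le w^{-1}e^{-\ip mx-|m|^2/2}$.

Let $S$ be an event with $\mu(S)=p\in(0,1)$, and let $m_S,\Gamma_S$ correspond to $a'1_S$. By maximality, $p\Psi(a'1_S)+(1-p)\Psi(a'1_{S^c})\le\Psi(a')$. Write
\[
\KL(\Gamma_S\|\gamma)=\KL(\Gamma_S\|\Gamma)+\E_{\Gamma_S}\log(\mathrm d\Gamma/\mathrm d\gamma),
\]
and similarly for $S^c$. The last terms average to $\KL(\Gamma\|\gamma)$. Expand the squared means about $m$, drop the nonnegative terms from $S^c$, and bound the binary entropy by $p\log(e/p)$. This gives
\begin{equation}\label{eq:split}
\KL(\Gamma_S\|\Gamma)+\tfrac12|m_S-m|^2\le3\log(e/p).
\end{equation}

First take $S=\{\ip ux\ge t\}$ with $|u|=1$ and $t>0$. Then $p\le e^{1-t^2/6}$, so $\|\Delta\|\le C$. The eigenvalues $\delta_i$ of $\Delta$ therefore satisfy
\[
\sum_i\delta_i^2\le C\sum_i\big(\delta_i-\log(1+\delta_i)\big)\le C\KL(\Gamma\|\gamma)\le C\ell.
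\]
This is (R2).

Next, since $\Gamma$ has bounded covariance, $\E_\Gamma e^{Q-\E Q}\le2$ whenever $|u|+|V|$ is below a small constant. Take $S=\{Q-\E Q\ge t\}$. The variational inequality for relative entropy and \eqref{eq:split} give
\[
t\le\E_{\Gamma_S}[Q]-\E Q\le\KL(\Gamma_S\|\Gamma)+\log2\le3\log(e/p)+\log2.
\]
Thus $p\le Ce^{-t/3}$, and (R3) follows on replacing $Q$ by $Q/6$.
\end{proof}

\subsection{Positivity for one piece}

Fix an even $K\ge2$ and $\ell\ge4K$. Let $\mu$ be $\ell$-regular, and let $\Theta(g)$ be a density matrix on $\C^D$ depending measurably on $g$. With $g=m+x$,
\[
Z=m^TYm+m^T(Y+Y^T)x+x^TYx.
\]
We give each term its own matrix. Write $Y=(Y_0+Y_1+Y_2)/\sqrt3$ with independent Gaussian $Y_j$, and put $\beta=\sqrt3\,m^TY_0m$. Define Hermitian matrices $H_k=H_k(Y_1,Y_2)$ by the formal series
\[
\sum_k\eta^kH_k=e^{-3\eta^2|m|^4/2}\;\E_\mu\Big[\Theta\ \wick{\exp\big(\sqrt3\,\eta\,(m^T(Y_1+Y_1^T)x+x^TY_2x)\big)}\Big],
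\]
with Wick ordering in $x,Y_1,Y_2$. We have $\E[\sqrt3\,Y_j\mid Y]=Y$ and $\wick{e^{\eta\beta}}=e^{\eta\beta-3\eta^2|m|^4/2}$. So (W1) and (W2) give
\begin{equation}\label{eq:expand}
\frac1{k!}\E_\mu\big[\Theta\,\wick{Z^k}\big]=\E\Big[\sum_{i+j=k}\frac{\beta^i}{i!}H_j\ \Big|\ Y\Big].
\end{equation}
Let $\nu_k=\max(|\Tr H_k|,\|H_k\|)$. Note that $\Tr H_0=\nu_0=1$.

\begin{prop}\label{prop:local}
Let $L=C\ell\sqrt K$ for a sufficiently large $C$.
\begin{enumerate}
\item[(a)] $\E\nu_k^2\le L^{2k}$ for $k\le K$.
\item[(b)] With probability at least $1-e^{-\ell}$ over $(Y_1,Y_2)$, we have $\nu_k\le L^k$ for all $k\le K$.
\item[(c)] For each real $\eta$ with $|\eta|\le1/(C(\ell K+\sqrt{DK}))$, with probability at least $1-e^{-\ell}$,
\[
H(\eta):=\sum_{k\le K}\eta^kH_k\succeq-C\,2^{-K}I.
\]
\end{enumerate}
\end{prop}

The idea is to write $Y_j=G_j+U_j$, where $G_j$ is typical and $U_j$ is a shift bounded by isoperimetry. Second moments control the typical parts, and regularity controls the shifts.

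To separate these effects we also split $x$. Given $x$, draw $(x_1,x_2,x_3)$ from the law of three independent Gaussian vectors conditioned on $(x_1+x_2+x_3)/\sqrt3=x$. We keep the name $\mu$ for the joint law. Its density with respect to Gaussian measure still has $L^2$ norm at most $e^{6\ell}$.

For any choice of $Y_j=G_j+U_j$, put $u=3(U_1+U_1^T)m$ and $V=\frac{3\sqrt3}2(U_2+U_2^T)$, and define
\begin{align*}
F_1&=\wick{\exp\big(3\eta\,m^T(G_1+G_1^T)x_1\big)}&&\text{(Wick ordered in $G_1,x_1$)},\\
F_2&=\wick{\exp\big(3\sqrt3\,\eta\,x_2^TG_2x_2\big)}&&\text{(Wick ordered in $G_2,x_2$)},\\
F_3&=e^{-3\eta^2|m|^4/2}\ \wick{\exp\big(\eta\ip u{x_3}+\eta x_3^TVx_3\big)}&&\text{(Wick ordered in $x_3$)}.
\end{align*}
Write $F_j=\sum_k\eta^kF_{j,k}$. By (W1) and (W2),
\begin{equation}\label{eq:three}
\sum_k\eta^kH_k=\E_\mu[\Theta F_1F_2F_3]
\end{equation}
as formal series. This identity holds pointwise in $G_j$ and $U_j$, so we may choose them after seeing $Y_1,Y_2$. For small real $\eta$, (W4) shows that $F_1$ and $F_3$ converge to positive functions. We use $F_2$ only through its truncation $F_2^{\le K}$ to degree $K$.

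\begin{lemma}[Typical parts]\label{lem:typical}
Let $h=x_3$ and $i\ge0$, or let $h=(x_1,x_3)$ and $i=0$. There is a function $\Lambda_h$ of $h$, with $\|\Lambda_h\|_{L^\ell(\mu)}\le e^6$, such that for all $j\le K$ and all Hilbert-space-valued $\varphi(x_1,x_2,x_3)$,
\[
\Big(\E_{G_1,G_2}\big|\E_\mu[\varphi F_{1,i}F_{2,j}\mid h]\big|^2\Big)^{1/2}
\le L_0^{i+j}\,\Lambda_h\,\E_\mu\big[|\varphi|^{\ell'}\mid h\big]^{1/\ell'}.
\]
Here $G_1,G_2$ are independent and Gaussian, $L_0=C\ell\sqrt K$, and $1/\ell'=1-1/\ell$.
\end{lemma}

\begin{proof}
Let $\Lambda_h^\ell$ be the $L^2(\gamma)$ norm of the conditional density of the remaining variables given $h$. By Jensen's inequality, $\E_\mu\Lambda_h^\ell$ is at most the $L^2$ norm of the joint density. This proves the bound on $\Lambda_h$.

Fix $h$, and let $T=\E_\mu[\varphi\otimes\wick{x_1^{\otimes i}}\otimes\wick{x_2^{\otimes2j}}\mid h]$. The map $x\mapsto3(mx^T+xm^T)$ has norm at most $6|m|$. By (W3), the left side of the claimed inequality is at most
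\[
(6|m|)^i\,27^{j/2}\,|T|/\sqrt{i!\,j!}.
\]
Let $P$ be the polynomial obtained by contracting $T$ with $\wick{x_1^{\otimes i}}\otimes\wick{x_2^{\otimes2j}}$. Then $|T|^2=\E_\mu[\ip\varphi P\mid h]$. By Cauchy--Schwarz, hypercontractivity, and (W3),
\[
\E_\mu\big[|P|^\ell\mid h\big]^{1/\ell}\le\Lambda_h\|P\|_{L^{2\ell}(\gamma)}\le\Lambda_h(2\ell)^{i/2+j}\sqrt{i!\,(2j)!}\;|T|.
\]
H\"older's inequality now bounds $|T|$. Finish with $|m|^2\le6\ell$ and $(2j)!/j!\le(2K)^j$.
\end{proof}

\begin{lemma}[Shifts]\label{lem:shift}
Suppose that $\zeta\ge|u|+|V|+|\ip V\Delta|+|m|^2$. Then $\|F_3\|_{L^2(\mu)}\le C$ for complex $|\eta|\le1/(C\zeta)$, and $\|F_{3,t}\|_{L^2(\mu)}\le C(C\zeta)^t$ for all $t$.
\end{lemma}

\begin{proof}
We have $x_3=x/\sqrt3+\sqrt{2/3}\,x'$ with an independent Gaussian $x'$. Thus $x_3$ has mean zero and covariance $I+\Delta/3$.

It also satisfies (R3), with a different constant. Indeed, a quadratic polynomial in $x_3$ is the sum of one in $x$, one in $x'$, and a cross term. H\"older's inequality separates the three. For a cross term $x^TAx'$ with $A$ symmetric, $\E_{x'}e^{x^TAx'}=e^{x^TA^2x/2}$. By (R2) and (R3), this has bounded expectation when $|A|$ is small.

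By \eqref{eq:density}, $\log F_3$ is a quadratic polynomial in $x_3$ whose linear and quadratic coefficients have norm $O(|\eta|\zeta)$. The first-order terms $\pm\eta\Tr V$ cancel in its mean, leaving
\[
\E_\mu\log F_3=\tfrac13\eta\ip V\Delta+O(|\eta|^2\zeta^2)=O(1).
\]
Applying (R3) to $2\operatorname{Re}\log F_3$ proves the first claim. The second follows from Cauchy's estimates.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Take $\varphi=(1,\Theta)$, so that $|\varphi|\le\sqrt2$, and define
\[
X(G_1,G_2)^2=\sum_{i\ge0}\sum_{j\le K}(2L_0)^{-2(i+j)}\big\|\E_\mu[\varphi F_{1,i}F_{2,j}\mid x_3]\big\|_{L^2(\mu)}^2.
\]
Lemma~\ref{lem:typical} gives $\E X^2\le C$ for Gaussian $G_1,G_2$. By Cauchy--Schwarz and Lemma~\ref{lem:shift},
\begin{equation}\label{eq:term}
\big|\E_\mu[\varphi F_{1,i}F_{2,j}F_{3,t}]\big|\le C\,X(G_1,G_2)\,(2L_0)^{i+j}(C\zeta)^t\qquad(j\le K).
\end{equation}
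By \eqref{eq:three}, the expectations with $i+j+t=k\le K$ sum to $(\Tr H_k,H_k)$.

For (a), take $U_1=U_2=0$ and $\zeta=6\ell$. For (b), the set $\{X\le C\}$ has Gaussian measure at least $1/2$. Except with probability $e^{-\ell}$, isoperimetry lets us choose $(G_1,G_2)$ in this set with $|U_1|,|U_2|\le C\sqrt\ell$. By (R1) and (R2), we may then take $\zeta=C\ell$. In both cases, summing \eqref{eq:term} proves the claim.

For (c), fix $\eta$. We proceed in three steps.

\emph{Step 1: the factor $F_2$ is almost positive in each direction.} Put
\[
\Xi=\Big(\frac{\Lambda_{(x_1,x_3)}}{2e^6}\Big)^K.
\]
Since $4K\le\ell$, we have $\|\Xi\|_{L^4(\mu)}\le2^{-K}$. For a unit vector $\xi\in\C^D$, let $\varphi_\xi=\langle\xi|\Theta|\xi\rangle\in[0,1]$ and
\[
S_\xi=\E_\mu[\varphi_\xi F_2^{\le K}\mid x_1,x_3],\qquad S_0=\E_\mu[\varphi_\xi\mid x_1,x_3].
\]
Fix $(x_1,x_3)$. The coefficient of $\eta^j$ in $S_\xi$ is a polynomial of degree $j$ in $G_2$. Lemma~\ref{lem:typical} and hypercontractivity give
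\[
\|S_\xi-S_0\|_{L^{2K}(G_2)}\le S_0^{1-1/\ell}\Lambda_{(x_1,x_3)}\sum_{j\ge1}\big(|\eta|L_0\sqrt{2K}\big)^j\le S_0^{1-1/\ell}\,\Xi^{1/K}.
\]
If $S_0=0$, then $S_\xi=0$. Otherwise $(S_\xi)_-\le|S_\xi-S_0|^K/S_0^{K-1}$. In either case,
\begin{equation}\label{eq:neg}
\|(S_\xi)_-\|_{L^2(G_2)}\le S_0^{1-K/\ell}\,\Xi\le\Xi.
\end{equation}
The last bound does not depend on $\xi$.

\emph{Step 2: choosing the typical parts.} Let $\mathcal T$ be the set of $G_1$ such that
\[
\E_{G_2}X(G_1,G_2)^2\le C,\qquad\big\|\E_\mu[\Xi F_1\mid x_3]\big\|_{L^2(\mu)}\le C2^{-K}.
\]
Apply Lemma~\ref{lem:typical} with weight $\Xi$ and $j=0$, and sum the series for $F_1$. (Termwise integration is valid because $\Xi$ times the density is in $L^{4/3}(\gamma)$.) Markov's inequality then gives $\gamma(\mathcal T)\ge1/2$.

For $G_1\in\mathcal T$, let $\mathcal T(G_1,\xi)$ be the set of $G_2$ such that
\[
X(G_1,G_2)\le C,\qquad
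\big\|\E_\mu[(S_\xi)_-F_1\mid x_3]\big\|_{L^2(\mu)}\le C2^{-K},\qquad
|\ip{G_2}\Delta|\le C\sqrt\ell,
\]
with larger constants. Since $F_1\ge0$, Minkowski's inequality and \eqref{eq:neg} give
\[
\E_{G_2}\big\|\E_\mu[(S_\xi)_-F_1\mid x_3]\big\|_{L^2(\mu)}^2\le\big\|\E_\mu[\Xi F_1\mid x_3]\big\|_{L^2(\mu)}^2.
\]
So $\mathcal T(G_1,\xi)$ also has measure at least $1/2$.

Fix a $2^{-K}$-net of the unit sphere of $\C^D$ with at most $(3\cdot2^K)^{2D}$ points. Each of the following fails with probability at most $e^{-\ell}/3$.
\begin{itemize}
\item We can write $Y_1=G_1+U_1$ with $G_1\in\mathcal T$ and $|U_1|\le C\sqrt\ell$. Fix such a choice, using only $Y_1$.
\item For every $\xi$ in the net, we can write $Y_2=G_2+U_2$ with $G_2\in\mathcal T(G_1,\xi)$ and $|U_2|\le C\sqrt{\ell+DK}$. This follows from the independence of $Y_2$ and $Y_1$, isoperimetry, and a union bound.
\item We have $|\ip{Y_2}\Delta|\le C\ell$.
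\end{itemize}
Assume that all three hold. Then $|\ip{U_2}\Delta|\le C\ell$ for each $\xi$, so we may take $\zeta=C(\ell+\sqrt{DK})$.

\emph{Step 3: truncation.} Fix $\xi$ in the net and use its choice of $G_2,U_2$. Both $F_1$ and $F_3$ are positive, and $F_3$ depends only on $x_3$. Hence
\[
\E_\mu[\varphi_\xi F_1F_2^{\le K}F_3]=\E_\mu[S_\xi F_1F_3]
\ge-\|F_3\|_{L^2(\mu)}\big\|\E_\mu[(S_\xi)_-F_1\mid x_3]\big\|_{L^2(\mu)}\ge-C2^{-K}.
\]
We may expand the left side termwise, since the three factors involve disjoint Gaussian variables and the density is in $L^2(\gamma)$. The terms of total degree at most $K$ sum to $\langle\xi|H(\eta)|\xi\rangle$. By \eqref{eq:term} and the bound on $\eta$, the terms of total degree $k$ contribute at most $C(k+1)^24^{-k}$ in absolute value. Therefore
\[
-C2^{-K}\le\langle\xi|H(\eta)|\xi\rangle\le C
\]
on the net. This implies $\|H(\eta)\|\le C$, so passing to an arbitrary unit vector costs at most a further $C2^{-K}$.
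\end{proof}

\subsection{Summing over the pieces}

We have not yet controlled $\beta$, which can be large for an individual outcome. We bound it on average, using the same decomposition with $\sigma$ replaced by the maximally mixed state.

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Fix a $(c,D)$-decomposition and an even $K\ge2$, and let $\ell=4(c+K)$. Put $\sa_\omega=\Tr\sA_\omega/D$ and $\sbb_\omega=\Tr\sB_\omega/D$. These take values in $[0,1]$, and
\begin{equation}\label{eq:classical}
\sum_\omega\lambda_\omega\,\sa_\omega(g)\,\sbb_\omega(Y)=1.
\end{equation}
Write $\sA_\omega=D\sa_\omega\Theta_\omega$ with $\Theta_\omega$ a density matrix. Apply Lemma~\ref{lem:regular} to each $\sa_\omega$. A regular piece $\iota$ of $\omega$ has a mass $w_\iota$, and its own $\beta$, $H_k$, and $\nu_k$, defined using $\Theta_\omega$. For a quantity $F_\iota(Y_0,Y_1,Y_2)$, write
\[
\av F=\sum_\omega\lambda_\omega\sum_{\iota\text{ of }\omega}w_\iota\,\E[\sbb_\omega(Y)F_\iota].
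\]
By \eqref{eq:classical}, $\av1\le1$. For $F\ge0$, we also have $\av F\le e^c\max_\iota\E F_\iota$.

\emph{Negligible contributions.} Increasing the constant in $L$ if necessary, $\|\beta\|_{L^{4K}(\gamma)}\le L$. Suppose that each piece has an exceptional event $\mathcal E$ of probability at most $e^{-\ell}$. H\"older's inequality and Proposition~\ref{prop:local}(a) give
\begin{equation}\label{eq:bad}
\av{1_{\mathcal E}|\beta|^i\nu_j}\le e^{c-\ell/4}L^{i+j}=e^{-K}L^{i+j}\qquad(i,j\le K).
\end{equation}
For the remainder $\sa_{\omega,0}$, put $\varphi=\sa_{\omega,0}\cdot(1,\Theta_\omega)$. Applying (W3) in $Y$, and its dual in $g$, gives
\begin{equation}\label{eq:left}
\frac1{k!}\big\|\E_g[\varphi\,\wick{Z^k}]\big\|_{L^2(Y)}\le\sqrt{\frac{(2k)!}{k!}}\,\|\varphi\|_{L^2(\gamma)}\le2e^{-c-K}L^k\qquad(k\le K).
\end{equation}

\emph{Moments of $\beta$.} Multiply \eqref{eq:classical} by $\wick{Z^K}/K!$ and take expectations. The result is zero by (W1). Thus \eqref{eq:expand} and \eqref{eq:left} give
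\[
\Big|\sum_{i+j=K}\frac1{i!}\av{\beta^i\Tr H_j}\Big|\le L^K.
\]
The term with $j=0$ is $t^K/K!$, where $t=\av{\beta^K}^{1/K}$. Since $K$ is even and $\av1\le1$, we have $\av{|\beta|^i}\le t^i$. Bound the other terms by Proposition~\ref{prop:local}(b) and \eqref{eq:bad}, and multiply by $K!$:
\[
t^K\le\sum_{j=1}^K(KL)^jt^{K-j}+C(KL)^K.
\]
Hence $t\le L_1:=CKL$. Using (b) and \eqref{eq:bad} once more,
\begin{equation}\label{eq:mixed}
\av{|\beta|^i\nu_j}\le2L_1^{i+j}\qquad(i,j\le K).
\end{equation}

\emph{The bound on $M_k$.} For Hermitian $H$ and $\delta\ge0$,
\begin{equation}\label{eq:order}
|\Tr[\sigma(H\otimes\sB_\omega)]|\le D\sbb_\omega\|H\|,\qquad
H\succeq-\delta I\ \Longrightarrow\ \Tr[\sigma(H\otimes\sB_\omega)]\ge-D\sbb_\omega\delta.
\end{equation}
By \eqref{eq:expand}, the regular pieces contribute
\[
D\lambda_\omega\sum_{\iota\text{ of }\omega}w_\iota\sum_{i+j=k}\E\Big[\frac{\beta^i}{i!}\Tr[\sigma(H_j\otimes\sB_\omega)]\Big]
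\]
to the coefficient of $\eta^k$ in $P_\omega$. Summing absolute values with \eqref{eq:left}, \eqref{eq:mixed}, and \eqref{eq:order} gives $M_k\le CD^2L_1^k$. Taking $K\in\{k,k+1\}$ proves the second bound of the theorem.

\emph{The bound on $M_1$.} Now take $K=2\lceil\log_2D\rceil+2$ and
\[
\eta_0=\frac1{C(\ell K^{3/2}+\sqrt{DK})}.
\]
For $|\eta|\le\eta_0$, Proposition~\ref{prop:local}(c) applies and $|\eta|L_1\le1/4$. The truncated exponential $e_K(y)=\sum_{i\le K}y^i/i!$ is positive on $\R$ because $K$ is even. Define
\[
\widetilde P_\omega(\eta)=D\lambda_\omega\sum_{\iota\text{ of }\omega}w_\iota\,\E\Big[e_K(\eta\beta)\Tr[\sigma(H(\eta)\otimes\sB_\omega)]\Big].
\]
It differs from $P_\omega(\eta)$ by the remainder and by the terms with $i,j\le K$ and $i+j>K$. By \eqref{eq:left}, \eqref{eq:mixed}, and \eqref{eq:order},
\[
\sum_\omega|P_\omega(\eta)-\widetilde P_\omega(\eta)|\le CD^22^{-K}.
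\]
Let $\mathcal E$ be the exceptional event in Proposition~\ref{prop:local}(c). By \eqref{eq:order}, then \eqref{eq:bad} and \eqref{eq:mixed},
\[
\sum_\omega\big(\widetilde P_\omega(\eta)\big)_-\le D^2\av{e_K(\eta\beta)\big(C2^{-K}+1_{\mathcal E}\|H(\eta)\|\big)}\le CD^22^{-K}.
\]
We have $D^22^{-K}\le1$ and $\sum_\omega P_\omega(\eta)=1$. It follows that $\sum_\omega|P_\omega(\eta)|\le C$ on $[-\eta_0,\eta_0]$.

For every choice of signs, $\sum_\omega\pm P_\omega$ is thus a polynomial of degree at most $K$ bounded by $C$ on this interval. Bernstein's inequality bounds its derivative at zero by $CK/\eta_0$. Therefore
\[
\sum_\omega|P_\omega'(0)|\le C\big(K^{5/2}(c+K)+K^{3/2}\sqrt D\big).
\]
Since $K=O(r)$ and $K^2=O(\sqrt D)$, this is the first bound of the theorem.
\end{proof}

\subsection{Discussion}

The entanglement dimension enters the bound on $M_1$ twice. The net contributes the additive term of order $\sqrt D$, which teleportation shows to be necessary. Comparison with the maximally mixed state costs $D^2$, but this factor multiplies only an error of size $2^{-K}$. Polynomials of degree $O(\log D)$ absorb it.

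The separate matrices $Y_1$ and $Y_2$ are important. A shift of norm $\sqrt D$ in the term $m^TYx$ would have an effect of order $\sqrt{cD}$, which would leave a tradeoff open. That term produces a positive weight, so it needs no union bound over $\xi$ and its shift has norm only $O(\sqrt\ell)$.

\section{Open Problems}

First, can the powers of $q+1$ in Theorem~\ref{thm:main} be removed? This would narrow the window in Corollary~\ref{cor:threshold} to a constant number of ebits.

Second, our hard instances have expectation values bounded away from $\pm1$. Our result therefore does not cover the exact vector-in-subspace promise, which Wang \cite{Wang} treats without entanglement. Does the same threshold hold there?

Third, Theorem~\ref{thm:accuracy} is tight only at the level of the exponent. Does the full bound $\tilde\Omega(2^{N/2}/\epsilon)$ persist up to a small constant times $N/\epsilon$ ebits?

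Finally, we measure entanglement by Schmidt rank. It would be useful to know which noisy states of large Schmidt number still allow an exponential saving over classical shadows.

\appendix
\section{Upper Bounds}\label{app:upper}

The protocols used for comparison follow from known results. Write $\rho=|\psi\rangle\langle\psi|$.

\emph{No entanglement.} The measurement of \cite{GPS} on $s$ copies returns a unit vector $\phi$ with density $p(\phi)=\kappa_s|\langle\phi|\psi\rangle|^{2s}$ relative to Haar measure, where $\kappa_s=\binom{d+s-1}s$. The estimator $((d+s)\langle\phi|O|\phi\rangle-\Tr O)/s$ is unbiased and has variance $O(B/s^2+1/s)$. For $B^{-1/2}\le\epsilon\le1$, some $s=O(\sqrt B/\epsilon)$ therefore gives success probability $0.9$.

The Haar average of $p^2$ is $\kappa_s^2/\kappa_{2s}\le4^s$. So with $T=100\cdot4^s$, the event $p>T$ has probability at most $0.01$ under $p$. Alice scans $10T$ shared Haar-random vectors, accepts each with probability $\min(1,p/T)$, and sends the first accepted index. This uses $2s+O(1)$ bits and reproduces the measurement to total variation distance $0.02$.

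\emph{Teleportation.} With $N$ ebits and $2N$ bits, Alice sends $\rho$ and Bob measures $\{(I\pm O)/2\}$. If $|\Tr(O\rho)|\ge1/2$, he obtains the correct sign with probability at least $3/4$.

\emph{Amplitude estimation.} With one ancilla qubit, Bob dilates $(I+O)/2$ to a projector. He can reflect about this projector, and Alice can reflect about $|\psi\rangle|0\rangle$. Amplitude estimation \cite{BHMT} reaches accuracy $\epsilon$ with $O(1/\epsilon)$ controlled applications of these reflections. Each requires teleporting $O(N)$ qubits, for a total of $O(N/\epsilon)$ ebits and bits.

\end{document}
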